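# Zeroth-Order Tilting: A Near-Optimal Derivative-Free Method for Composite Convex Optimization under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

By reusing a reference gradient, zeroth-order methods with $O(1)$ queries per iteration can solve composite strongly convex problems as fast as unconstrained ones. We ask whether this remains true when a fresh function is sampled at every iteration, but all samples have the same composite minimizer. First-order methods converge linearly in this setting, and so do unconstrained zeroth-order methods: with $m$ function values per sample, they need $\tilde O(\kappa d/m)$ samples, where $d$ is the dimension and $\kappa$ the condition number. We prove that the minimax sample complexity of the composite problem is $\tilde\Theta(\kappa d^2/m^2)$ for all $2\le m\le d+1$. The upper bound is attained by a new algorithm, *ZO-Tilt*, whose two-point version converges linearly for every convex regularizer. The lower bound holds for all adaptive randomized algorithms, already for quadratics on a polytope. Hence the gap between constrained and unconstrained zeroth-order optimization reappears as a factor $d/m$ that no algorithm can remove.

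## 1 Introduction

Zeroth-order (ZO) methods minimize a function using only its values. A common design estimates the gradient from two values along a random direction and passes the estimate to a first-order method [1–4]. Without constraints, this typically costs a factor $d$ in the number of iterations. With $m$ values per iteration it costs a factor $d/m$, so the total number of queries does not depend on $m$.

Constraints interfere with this design, because the gradient need not vanish at a constrained minimizer, and then neither does the variance of the estimator. Zhang and Tang [5] close the resulting gap for deterministic problems with *ZO-L-Katyusha*, which subtracts an occasionally refreshed reference gradient. Its two-point and $(d+1)$-point versions both match the unconstrained query complexity. Related control variates appear in [6, 7], and extensions to finite sums in [8, 9]. All of these methods return to the same function many times.

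If the function can be revisited, however, the number of queries per iteration places no limit on the available information, since a full finite-difference gradient can be spread over $d$ iterations. It becomes a real limit only when the function changes. We consider a very mild kind of change, known as *interpolation* [10, 11], in which each iteration sees a fresh random function and all these functions have the same constrained minimizer. Our question is the following.

> *Under interpolation, are a few queries per iteration still as effective with constraints as without them?*

Existing results do not answer it. The standard analysis of projected two-point methods [2–4] gives a complexity polynomial in $1/\epsilon$. Bounds in terms of gradient variation [13] do not improve on this, because gradients of independent samples need not be close. Recent work on ZO methods under interpolation [12] concerns the case in which the gradient noise vanishes at the minimizer. With constraints, each sample may have its own large gradient there. To our knowledge, neither linear convergence nor a superlinear lower bound in $d$ was known for two-point methods in this setting.

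### 1.1 Our Contributions

- We propose *ZO-Tilt*. With two values per sample, it reaches accuracy $\epsilon$ after $O(\kappa d^2\ln\frac{dG}{\mu\epsilon})$ samples, for every convex regularizer. The size $G$ of the gradients at the minimizer enters only through the logarithm.
- With $m$ values per sample, it needs $\tilde O(\kappa d^2/m^2)$ samples. The speedup is quadratic in $m$.
- We prove that every algorithm needs $\Omega(\kappa d^2/(m^2\ln^6 d))$ samples. This determines the complexity up to logarithmic factors in all parameters.

The table shows the number of samples, with logarithmic factors omitted.

| | $m=2$ | general $m$ | $m=d+1$ |
|---|---|---|---|
| zero or separable regularizer (standard upper bound) | $\kappa d$ | $\kappa d/m$ | $\kappa$ |
| general regularizer (upper and lower bounds) | $\kappa d^2$ | $\kappa d^2/m^2$ | $\kappa$ |

Several ingredients are borrowed. Exploration in the local metric of a barrier is due to Abernethy, Hazan and Rakhlin [14], its exponential-family form to Bubeck and Eldan [15], and the added quadratic term to Hazan and Levy [16]. Our control variate has the form used in [5–7], but is computed from the current sample by the square-root Lasso [17]. Lasso estimates of *sparse* gradients appear in [18]. We assume no sparsity and rely instead on the geometric estimates of [19–21]. The lower bound uses the neighborliness of random polytopes [22] and Marton's coupling [24], and its quadratic rate is analogous to that of distribution estimation under communication constraints [23]. Obtaining a factor $\kappa$ from rare informative samples is standard; see [25].

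### 1.2 Notations

The norm $\|\cdot\|$ is Euclidean, and $I_{\mathcal X}$ is the convex indicator of $\mathcal X$. We write $[y]_\tau$ for the projection of $y\in\mathbb R$ onto $[-\tau,\tau]$. Relative entropy and total variation distance are denoted by $\mathrm{KL}$ and $\mathrm{TV}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

## 2 Problem Formulation

We consider
$$
\min_{x\in\mathbb R^d}\ F(x)=f(x)+\psi(x),\qquad f(x)=\mathbb E f_\xi(x),
$$
where $\psi$ is proper, convex and lower semicontinuous. Information is accessed as follows.

- In each round an independent sample $\xi$ is drawn. The algorithm may evaluate $f_\xi$ exactly at up to $m$ adaptively chosen points of $\mathbb R^d$, where $2\le m\le d+1$. The sample is then discarded.
- The function $\psi$ is known, and computation is not counted.

**Assumption 1.**

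1. Every $f_\xi$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.
2. The minimizer $x^*$ of $F$ minimizes every $f_\xi+\psi$, that is, $-\nabla f_\xi(x^*)\in\partial\psi(x^*)$.
3. We are given $x^0\in\operatorname{dom}\psi$, $R>0$ and $G\ge LR$ such that $\|x^0-x^*\|\le R$ and $\|\nabla f_\xi(x^*)\|\le G$ for all $\xi$.

Given $\epsilon\in(0,R]$, the goal is a point $\hat x$ with $\|\hat x-x^*\|\le\epsilon$. Minimizing $\psi$ over the $\epsilon$-ball around such a point gives objective error at most $2G\epsilon+2L\epsilon^2$.

### 2.1 Gaps in the Algorithm Design

Let $\Delta_\xi(x)=\langle\nabla f_\xi(x)-\nabla f_\xi(x^*),x-x^*\rangle$. Smoothness and convexity give
$$
\tfrac1L\|\nabla f_\xi(x)-\nabla f_\xi(x^*)\|^2\le\Delta_\xi(x)\le L\|x-x^*\|^2,\qquad \mathbb E\Delta_\xi(x)\ge\mu\|x-x^*\|^2. \tag{1}
$$
The map $x\mapsto x^+=\operatorname{prox}_{\psi/L}(x-\nabla f_\xi(x)/L)$ fixes $x^*$. By nonexpansiveness and (1),
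$$
\|x^+-x^*\|^2\le\|x-x^*\|^2-\Delta_\xi(x)/L .
$$
Finite differences can be made arbitrarily accurate, so $O(\kappa\ln(2R/\epsilon))$ rounds suffice when $m=d+1$.

If $\psi$ is separable, each coordinate of $x^+$ depends on only one partial derivative. Updating $m-1$ random coordinates then contracts $\mathbb E\|x-x^*\|^2$ by the factor $1-(m-1)/(\kappa d)$. This gives the first row of the table.

For general $\psi$, the two-point estimator has variance of order $d\|\nabla f_\xi(x^*)\|^2$ at $x^*$. Subtracting a stored vector $h$ changes this to $d\|\nabla f_\xi(x^*)-h\|^2$. Since $-\nabla f_\xi(x^*)$ may range over all of $\partial\psi(x^*)$, no stored vector removes the variance in general.

## 3 Our Algorithm

We first turn the regularizer into a constraint. We may assume that $\operatorname{dom}\psi$ has nonempty interior. Otherwise we restrict to its affine hull, of dimension $d'$, and use at most $d'+1$ points per round. Let $n=d+1$, let $\psi_0=\min_{\|x-x^0\|\le R}\psi(x)$, and define the convex body
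$$
K=\{z=(x,t)\in\mathbb R^n:\ \|x-x^0\|\le R,\ \ \psi(x)\le t\le\psi_0+3GR\}.
$$
The subgradient inequality at $x^*$ shows that $z^*=(x^*,\psi(x^*))$ lies in $K$ and that
$$
\langle(\nabla f_\xi(x^*),1),\,z-z^*\rangle\ge0\qquad\text{for all }z\in K\text{ and all }\xi. \tag{2}
$$

The algorithm maintains a probability density $\pi(z)\propto\exp(-\langle\vartheta,z\rangle-\frac\lambda2\|x\|^2)$ on $K$. We call $\lambda$ its *precision*. Its mean is $z_\pi=(x_\pi,t_\pi)$, its covariance is $\Sigma_\pi$, and its tilt by $\theta\in\mathbb R^n$ is $\pi_\theta\propto\pi e^{-\langle\theta,z\rangle}$.

Under $\pi$, the left side of (2) is a nonnegative log-concave random variable, so its standard deviation is at most its mean. In the metric of $\Sigma_\pi$, the noise created by $\nabla f_\xi(x^*)$ is therefore controlled by the progress that this same gradient produces.

Set
$$
H=\frac{C_0dG}{\mu\epsilon},\qquad\Lambda=\ln H,\qquad\delta=H^{-2},\qquad\bar\lambda=H^2/\epsilon^2 .
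$$
The constant $C_0$ is chosen last and sufficiently large. Note that $H\ge C_0d\kappa$.

> **Algorithm 1: ZO-Tilt**
>
> **Parameters:** $p\in(0,n]$, $\gamma=p/(2n)$, and a horizon $T$.
>
> **Initialization:** $\lambda=R^{-2}$ and $\pi\propto\exp(-\frac\lambda2\|x-x^0\|^2)$ on $K$.
>
> **For** $k=0,\dots,T-1$, as long as $\lambda<\bar\lambda$:
>
> 1. Receive a sample $\xi$. Let $\eta=\gamma\lambda/L$, and let $g$ denote the unknown vector $\eta(\nabla f_\xi(x_\pi),1)$.
> 2. Use Option I or II to compute an estimate $\theta$ of $g$ and a truncation flag $\chi\in\{0,1\}$.
> 3. With probability $1/2$, set $\pi\leftarrow\pi_\theta$.
> 4. Otherwise let $a=\gamma\lambda(1/\kappa-\chi)$, multiply $\pi$ by $\exp(-\frac a2\|x-x_\pi\|^2)$, renormalize, and set $\lambda\leftarrow\lambda+a$.
>
> **Output:** $\hat x=x_\pi$.

The precision is lowered after a truncated round. This is needed because only the *average* function is strongly convex, and the truncated samples may be the ones that carry the curvature.

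Both options measure quantities $\langle g,v\rangle$, where $v=(v_x,v_t)=\Sigma^{1/2}u$ for a covariance matrix $\Sigma$ and a random vector $u$. The measurement is
$$
\eta\left(\frac{f_\xi(x_\pi+\beta v_x)-f_\xi(x_\pi)}{\beta}+v_t\right).
$$
Its error is at most $\eta L\beta\|v\|^2/2$. We choose $\beta$ for each query so that this is at most
$$
\delta^2\big/\big(1+\|\Sigma^{-1/2}u\|\operatorname{diam}K\big). \tag{3}
$$
The base point $x_\pi$ stays fixed throughout a round.

**Option I (two points).** Let $\tau=c_1/n$. Draw $u$ uniformly from the sphere of radius $\sqrt n$, and obtain a measurement $\hat y$ of $\langle g,\Sigma_\pi^{1/2}u\rangle$. Return
$$
\theta=[\hat y]_\tau\,\Sigma_\pi^{-1/2}u,\qquad\chi=\mathbf 1\{|\hat y|>\tau/2\}.
$$

**Option II ($m\ge\Lambda^5$ points).** Let
$$
J=\lceil7\log_2H\rceil,\quad b=\Big\lfloor\frac{m-1}{2J^2}\Big\rfloor,\quad w=C_2\Lambda,\quad\omega=\frac{c_2}{\Lambda^2}\sqrt{\frac bn},\quad B_i=2^{\lceil i/J\rceil-J}p .
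$$
Start from $\theta=0$ and $\rho=1$. For $i=1,\dots,J^2$, as long as $\rho>0$, perform the following *pass*.

1. Let $z_i$ and $\Sigma_i$ be the mean and covariance of $\pi_i=\pi_\theta$. Define $|h|_i=\max_{z\in K}\langle h,\Sigma_i^{-1/2}(z_i-z)\rangle$.
2. Draw independent standard Gaussian $b\times n$ matrices $U,U'$. Obtain measurements $\hat y$ of $U\Sigma_i^{1/2}g$ and $\hat y'$ of $U'\Sigma_i^{1/2}g$.
3. Let $h_i$ minimize $\|Uh-\hat y\|+w|h|_i$, and set $V_i=\delta^2+(\|Uh_i-\hat y\|+w|h_i|_i)/\sqrt b$.
4. Set $\alpha_i=\min\{\rho,\ \omega\sqrt{B_i}/V_i\}$ and $\rho\leftarrow\rho-\alpha_i$, and update
$$
\theta\leftarrow\theta+\alpha_i\Sigma_i^{-1/2}\Big(h_i+\tfrac1b{U'}^{T}(\hat y'-U'h_i)\Big).
$$

Return $\theta$ and $\chi=\mathbf 1\{\rho>0\}$. This uses at most $1+2bJ^2\le m$ values.

Up to logarithms, the control variate $h_i$ gains one factor $b$ in the variance, and averaging over the rows of $U'$ gains another. This is the source of the quadratic speedup.

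## 4 Convergence Analysis

We state one theorem covering both options, followed by the resulting complexities.

**Theorem 1.** *There are absolute constants $c_1,c_2,C_2,C_0$ for which the following holds under Assumption 1. Set*
$$
p=\begin{cases}n\tau^2/16,&\text{for Option I},\\ \omega^2b/(256w^2),&\text{for Option II},\end{cases}\qquad T=\Big\lceil\frac{3000\,\kappa n\Lambda}{p}\Big\rceil .
$$
*Then the output of ZO-Tilt satisfies $\|\hat x-x^*\|\le\epsilon$ with probability at least $0.9$.*

**Corollary 1 (Two points).** *With $m=2$, the guarantee of Theorem 1 is reached in $O(\kappa d^2\Lambda)$ rounds.*

**Corollary 2 ($m$ points).** *For every $2\le m\le d+1$, it is reached in $O(\kappa(d/m)^2\Lambda^{11})$ rounds.*

Indeed, Option I has $p=c_1^2/(16n)$. This proves Corollary 1, and also Corollary 2 when $m<\Lambda^5$. For larger $m$, Option II has $b\ge cm/\Lambda^2\ge c\Lambda^3$ and $p\ge cm^2/(n\Lambda^{10})$. In both cases $c/n\le p\le n$, so $\gamma\le1/2$ and $\kappa/p\le H$.

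Two comments are in order.

1. The total number of queries is $\tilde O(\kappa d^2/m)$, and Section 5 shows that this is optimal. Two-point and full-batch methods, which have equal complexity bounds in [5], are here separated by a factor $d$ up to logarithms.
2. These are bounds on samples and queries. ZO-Tilt uses exact function values and computes moments of log-concave densities, which is more expensive than a proximal step. We have not optimized the powers of $\Lambda$.

### 4.1 Proof Outline

We deduce Theorem 1 from two lemmas, which are proved in the Appendix.

Let $q$ be the uniform distribution on $z^*+H^{-6}(K-z^*)$, with mean $z_q=(x_q,t_q)$. Our Lyapunov function is $\Psi(\pi)=\mathrm{KL}(q\|\pi)\ge0$. The initial density is at least $e^{-1/2}/\operatorname{vol}K$, so initially $\Psi\le6n\Lambda+1/2$.

We use the Donsker–Varadhan inequality $\mathbb E_{\pi'}\phi\le\mathrm{KL}(\pi'\|\pi)+\ln\mathbb E_\pi e^\phi$. If $\pi$ has precision $\lambda$, its $x$-marginal is $\lambda$-strongly log-concave by Prékopa's theorem. Hence $\ln\mathbb E_\pi e^{\langle h,x-x_\pi\rangle}\le\|h\|^2/(2\lambda)$ for all $h$. It follows that, for every distribution $\pi'$ on $K$ and every $0\le a\le\lambda/2$,
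$$
\operatorname{Cov}_\pi(x)\preceq\frac{I}\lambda,\qquad\mathrm{KL}(\pi'\|\pi)\ge\frac\lambda2\|x_{\pi'}-x_\pi\|^2,\qquad\ln\mathbb E_\pi e^{\frac a2\|x-x_\pi\|^2}\le\frac{da}\lambda. \tag{4}
$$
The last bound comes from averaging the exponential moment over $h\sim\mathcal N(0,aI)$.

In a given round, write $g=g^*+e$ with $g^*=\eta(\nabla f_\xi(x^*),1)$. The last coordinate of $e$ is zero. Let
$$
r=\|x_\pi-x^*\|,\qquad D=\langle e,z_\pi-z^*\rangle,\qquad\ell(\pi')=\langle g^*,z_{\pi'}-z^*\rangle\ge0 .
$$
By (1),
$$
\|e\|^2\le\gamma\lambda D,\qquad D\le\gamma\lambda r^2,\qquad\mathbb E_\xi D\ge\gamma\lambda r^2/\kappa. \tag{5}
$$
For $z,z'\in K$ we have $|\langle g^*,z-z'\rangle|+|\langle e,z-z'\rangle|\le9\bar\lambda GR/L$. Also $\bar\lambda R^2\le\bar\lambda GR/L\le H^4/C_0^2$. Therefore
$$
\ell(\pi')+D\le H^4/2,\qquad|\langle g,z_q-z^*\rangle|\le\delta,\qquad\bar\lambda\,\big|\mathbb E_q\|x-x_\pi\|^2-r^2\big|\le\delta. \tag{6}
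$$

In the next two lemmas, the density $\pi$, of precision $\lambda\le\bar\lambda$, and the sample $\xi$ are fixed.

**Lemma 1.** *Under Option I, with $\mathcal G$ the sure event,*
$$
\mathbb E[\Psi(\pi_\theta)\mathbf 1_{\mathcal G}]\le\Psi(\pi)-\frac D2\,\mathbb P(\chi=0)-p\,\mathbb P(\chi=1)+5\delta. \tag{7}
$$

**Lemma 2.** *Under Option II, (7) holds for an event $\mathcal G$ of probability at least $1-H^{-6}$.*

We now prove the theorem. Let $\mathbb E_k$ denote expectation given everything before round $k$. In Step 4, $a>0$ if $\chi=0$, and $-\gamma\lambda\le a\le0$ if $\chi=1$. By (4) and (6), that step changes $\Psi$ by
$$
\frac a2\,\mathbb E_q\|x-x_\pi\|^2+\ln\mathbb E_\pi e^{-\frac a2\|x-x_\pi\|^2}\le\frac a2r^2+\delta+\gamma d\chi .
$$
Here $\gamma d\le p/2$. Moreover, (5) gives
$$
\mathbb E_k[D(1-\chi)]\ge\gamma\lambda r^2(1/\kappa-\mathbb E_k\chi)=r^2\,\mathbb E_ka .
$$
So the term $\frac a2r^2$ is cancelled by the gain in (7). Averaging Steps 3 and 4 yields
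$$
\mathbb E_k[\Psi(\pi^{k+1})\mathbf 1_{\mathcal G^k}]\le\Psi(\pi^k)-\frac p4\,\mathbb E_k\chi^k+3\delta. \tag{8}
$$

Let $N\le T$ count the rounds until the algorithm stops or some $\mathcal G^k$ fails, including the failing round. Since $T\le3001Hn\Lambda$, a failure occurs with probability at most $0.01$, and $3\delta T\le n\Lambda/2$. Summing (8) gives
$$
\mathbb E[\Psi(\pi^N)\mathbf 1\{\text{no failure}\}]+\frac p4\,\mathbb E\sum_{k<N}\chi^k\le7n\Lambda. \tag{9}
$$

Next, $\ln(1+\gamma/\kappa-\gamma\chi)\ge\gamma/(2\kappa)-2\gamma\chi$, so
$$
\mathbb E_k\ln(\lambda^{k+1}/\lambda^k)\ge\frac{\gamma}{4\kappa}-\gamma\,\mathbb E_k\chi^k .
$$
On the other hand, $\ln(\lambda^N/\lambda^0)\le\ln(2\bar\lambda R^2)\le4\Lambda$. Together with (9), this shows that
$$
\mathbb EN\le\frac{16\kappa\Lambda}\gamma+4\kappa\,\mathbb E\sum_{k<N}\chi^k\le\frac{144\,\kappa n\Lambda}p .
$$
Thus $\mathbb P(N=T)\le0.05$. By (9), the event that there is no failure and $\Psi(\pi^N)>H^2/8$ has probability at most $0.01$.

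Outside these three events, the algorithm stops with $\lambda^N\ge\bar\lambda$ and $\Psi(\pi^N)\le H^2/8$. Then (4) gives $\|\hat x-x_q\|\le\epsilon/2$. Since $\|x_q-x^*\|\le2RH^{-6}\le\epsilon/2$, the theorem follows. ∎

## 5 A Matching Lower Bound

**Theorem 2.** *For every sufficiently large $d$, there is a polytope $\mathcal X\subset\mathbb R^d$ with at most $d^8$ facets and the following property. Let $L\ge\mu>0$ and $2\le m\le d+1$, and consider any randomized algorithm that uses at most*
$$
\frac{c\,\kappa d^2}{m^2\ln^6d}
$$
*rounds. Then some instance of Assumption 1, with $\psi=I_{\mathcal X}$, $x^0=0$, $R=1$ and $G=Ld^4$, forces $\|\hat x-x^*\|>1/20$ with probability at least $1/2$.*

When $\kappa=1$, each sample in our construction is, up to constants, the squared distance to a random point. All these points have the same projection $x^*$ onto $\mathcal X$. A single round with $d+1$ values determines $x^*$ exactly, yet nearly $d^2$ rounds with two values do not locate it to constant accuracy.

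### 5.1 Proof Outline

Symbols introduced here are local to this section and to Appendices A.3 and A.4. Let
$$
s=\Big\lfloor\frac d{200\ln d}\Big\rfloor,\qquad h=\sqrt{\frac d{8s}},\qquad\rho=4\sqrt{\ln d},\qquad\sigma=2\rho^2\sqrt m,
$$
$$
N_0=128\sigma^2,\qquad\alpha=\min\{1,N_0/s\},\qquad T_0=\lfloor10^{-8}s^2/N_0^2\rfloor .
$$
Then $T_0+1\ge cd^2/(m^2\ln^6d)$ and $T_0m\le d^2$.

**Lemma 3.** *For large $d$ there is a set $\mathcal A\subset\mathbb R^d$ of $d^8$ vectors with the following properties. Here $\nu$ is the uniform distribution on $\mathcal A$, and $\mathcal X=\{x:\langle a,x\rangle\le h\text{ for all }a\in\mathcal A\}$.*

- *(a) Every $a\in\mathcal A$ has $\|a\|\le2\sqrt d$.*
- *(b) The $\nu$-measure of every half-space is within $d^{-3}$ of its standard Gaussian measure. In particular, $\mathcal X$ is bounded.*
- *(c) Let $A$ have independent rows $a_1,\dots,a_{2s}\sim\nu$. With probability at least $0.99$, we have $\|A\|_{\rm op}\le2\sqrt d$, and some $x^*\in\mathcal X$ with $\|x^*\|\le1$ satisfies $\langle a_j,x^*\rangle=h$ for all $j$.*

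Draw $a_1,\dots,a_{2s}$ and $x^*$ as in (c), and hide them from the algorithm. If the event in (c) fails, put $x^*=0$; such draws will be discarded. With probability $1-1/\kappa$, a sample is $f_\xi=0$. Otherwise it is
$$
f_\xi(x)=L\Big(\tfrac12\|x\|^2-\langle x^*+d^2\mathbf n,\,x\rangle\Big),\qquad\mathbf n=\sum_{j=1}^{2s}\iota_j\bar r_ja_j .
$$
The variables $\iota_j\sim\mathrm{Bernoulli}(\alpha)$ and $r_j\sim\mathcal N(\rho,1)$ are independent and drawn afresh for each sample, and $\bar r_j$ is the projection of $r_j$ onto $[0,2\rho]$.

On the event in (c), the vector $-\nabla f_\xi(x^*)=Ld^2\mathbf n$ lies in the normal cone of $\mathcal X$ at $x^*$ and has norm at most $Ld^4$. Also $\nabla^2f=\mu I$. So Assumption 1 holds.

The oracle is exact. We will show that each half of the hidden normals nevertheless acts as Gaussian noise that hides the other half. This reduces the problem to the following game.

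**The noisy game.** Independent vectors $a_1,\dots,a_s\sim\nu$ are hidden. In each of $T_0$ rounds, fresh variables $\iota_j,r_j$ are drawn as above. The player adaptively chooses $m$ vectors $u$ with $\|u\|\le1/\sigma$. For each, it receives $\sum_{j\le s}\iota_jr_j\langle u,a_j\rangle$ plus independent $\mathcal N(0,1)$ noise. At the end of each round the player lists at most $d^m$ unit vectors, and at the end of the game it names a unit vector $\hat v$. It wins if either of the following occurs.

- (i) In some round, a listed vector $v$ has $\#\{j:\iota_j=1,\ |\langle a_j,v\rangle|\ge1/2\}<N_0/8$.
- (ii) $\#\{j\le s:\langle a_j,\hat v\rangle\ge2\}\ge s/2$.

**Lemma 4.** *For large $d$, every player wins with probability at most $0.01$.*

We now prove Theorem 2. Suppose the algorithm uses at most $\kappa(T_0+1)/10$ rounds. With probability at least $0.9$, it sees at most $T_0$ nonzero samples. Fix its random seed and such a pattern of nonzero rounds.

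A function value at $x$ is equivalent to the answer $\langle x,\mathbf n\rangle+d^{-2}\langle x,x^*\rangle$. Replacing every $\bar r_j$ by $r_j$ changes probabilities by $o(1)$, and we make this replacement. We first study the *ideal* oracle, which answers $\langle x,\mathbf n\rangle$.

In each round, put
$$
Q_1=\sum_{j\le s}\iota_ja_ja_j^T,\qquad Q_2=\sum_{j>s}\iota_ja_ja_j^T .
$$
Call a query *$l$-bad* if the span of this query and the earlier queries of its round contains a unit vector $v$ with $v^TQ_lv<\sigma^2$. Call it *bad* if it is 1-bad or 2-bad.

*Simulation.* A player of the noisy game can simulate the ideal oracle until the first 2-bad query. It draws $a_j$ and $\iota_j$ for $j>s$ itself, so it knows $Q_2$. Within each round it applies Gram–Schmidt to the queries in the inner product defined by $Q_2$, and answers linearly dependent queries by linearity.

Each new vector $u$ has $u^TQ_2u=1$, and hence $\|u\|\le1/\sigma$. Furthermore,
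$$
\langle u,\mathbf n\rangle=\sum_{j\le s}\iota_jr_j\langle u,a_j\rangle+\rho\sum_{j>s}\iota_j\langle u,a_j\rangle+\sum_{j>s}(r_j-\rho)\,\iota_j\langle u,a_j\rangle. \tag{10}
$$
The player knows the middle sum. The last sum is the inner product of a standard Gaussian vector with a unit vector that is determined by the past and is orthogonal to those used earlier in the round. It is therefore a fresh $\mathcal N(0,1)$ variable, and the simulation is exact.

*Bad queries are unlikely.* After each round, let the player list a $1/(8\sqrt d)$-net of the unit sphere in the span of that round's queries. The span includes the unanswered 2-bad query, if there is one. Such a net needs at most $(1+16\sqrt d)^m\le d^m$ points.

Suppose a unit vector $v$ in this span has $v^TQ_1v<\sigma^2=N_0/128$, and let $v'$ be its nearest net point. By Lemma 3(a), each $j\le s$ with $\iota_j=1$ and $|\langle a_j,v'\rangle|\ge1/2$ contributes at least $1/16$ to $v^TQ_1v$. So $v'$ wins by (i). If the simulation reaches the end, let the player name $\hat v=\hat x/\|\hat x\|$, or any unit vector if $\hat x=0$.

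The player thus wins if the first bad query is 1-bad, and also if there is no bad query and (ii) holds. Exchanging the two halves covers the case in which the first bad query is 2-bad. By Lemma 4, with probability at least $0.98$ the ideal interaction has no bad query and (ii) fails.

*The true oracle.* Condition on all $a_j$ and $\iota_j$, and on all $r_j$ with $j\le s$. Stop at the first bad query. In the coordinates of (10), the answers of the two oracles are conditionally Gaussian with variance one, and their means differ by at most $d^{-2}$. The stopped transcripts therefore have relative entropy at most $T_0m\,d^{-4}=o(1)$. Hence (ii) has probability at most $0.02+o(1)$ under the true oracle as well.

*Accuracy implies (ii).* Suppose the event in Lemma 3(c) holds and $\|\hat x-x^*\|\le1/20$. Then $\|A(\hat x-x^*)\|^2\le d/100$. So at most $4d/(100h^2)=0.32s$ indices have $\langle a_j,\hat x\rangle<h/2$. Since $\|\hat x\|\le1.05$ and $h\ge5\sqrt{\ln d}$, (ii) follows.

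Altogether, the algorithm succeeds with probability at most $0.1+0.01+0.02+o(1)$. Averaging over the draws that satisfy Lemma 3(c) gives the required instance. ∎

## 6 Conclusion

Under interpolation, composite zeroth-order optimization with $m$ values per sample has sample complexity $\tilde\Theta(\kappa d^2/m^2)$. Linear convergence survives the non-vanishing variance, but a general constraint costs an unavoidable factor $d/m$. Three questions remain open: i) whether the optimal rate can be attained with a few proximal steps per round; ii) what the sharp logarithmic factors are; and iii) which geometric quantity determines the complexity for a given constraint set.

## Appendix A: Technical Proofs

We use the following known results. In them, $X$ is an isotropic log-concave vector in $\mathbb R^n$ (mean zero, identity covariance), and $\Gamma$ is a standard Gaussian vector.

- **(F1)** (Berwald, Borell; see [26].) A real log-concave variable $Z$ satisfies $\|Z\|_{L_{r'}}\le C(r'/r)\|Z\|_{L_r}$ for $1\le r\le r'$. If $Z\ge0$, then $\operatorname{Var}Z\le(\mathbb EZ)^2$. If $\mathbb EZ=0$ and $\operatorname{Var}Z\le c$, the moment bound gives $\ln\mathbb Ee^Z\le C_1\operatorname{Var}Z$.
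- **(F2)** (Gordon [19].) Let $S$ be a subset of the unit sphere and $U$ a standard Gaussian $b\times n$ matrix. With probability at least $1-e^{-t^2/2}$,
$$\inf_{y\in S}\|Uy\|\ge\sqrt{b-1}-\mathbb E\sup_{y\in S}\langle\Gamma,y\rangle-t .$$
- **(F3)** (Bizeul and Klartag [20, Corollary 1.6].) Every finite, nonnegative, convex and positively homogeneous function $\mathsf N$ satisfies $\mathbb E\mathsf N(\Gamma)\le C\ln n\cdot\mathbb E\mathsf N(X)$.
- **(F4)** (E. Milman [21, Theorem 1.2 and (1.3)].) For $1\le r\le n$,
$$\mathbb E_\Gamma\big(\mathbb E_X|\langle\Gamma,X\rangle|^r\big)^{1/r}\le C\sqrt{nr}\,\ln^2(1+n).$$

Direct calculation gives two expressions for the effect of a tilt:
$$
\begin{aligned}
\Psi(\pi_\theta)-\Psi(\pi)&=\langle\theta,z_q-z_\pi\rangle+\ln\mathbb E_\pi e^{-\langle\theta,z-z_\pi\rangle}\\
&=\langle\theta,z_q-z_{\pi_\theta}\rangle-\mathrm{KL}(\pi_\theta\|\pi).
\end{aligned}\tag{11}
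$$

Two auxiliary lemmas describe a single pass of Option II. Write $\ell_i=\ell(\pi_i)$.

**Lemma 5.** *Given the earlier passes, with probability at least $1-Ce^{-cb}$ over $U$,*
$$
\|\Sigma_i^{1/2}g-h_i\|\le4V_i\qquad\text{and}\qquad V_i\le2\sqrt{\gamma D}+\frac{w(\ell_i+\delta)}{\sqrt b}.
$$

*Proof.* Let $\tilde g=\Sigma_i^{1/2}g$ and $\tilde K=\Sigma_i^{-1/2}(K-z_i)$, and let $X=\Sigma_i^{-1/2}(z-z_i)$ with $z\sim\pi_i$. The variable $|h|_i+\langle h,X\rangle$ is nonnegative, so (F1) gives $\|h\|\le|h|_i$.

By polarity, $\sup_{|h|_i\le1}\langle\Gamma,h\rangle$ is the Minkowski functional of $\tilde K$ at $-\Gamma$. This functional is at most one at $X$. By (F3), the supremum therefore has expectation at most $C\ln n\le w-1$, provided $C_2$ is large.

Put $a=\sqrt b/(4w)$. Let $S$ consist of the unit vectors $(h-\tilde g)/\|h-\tilde g\|$ for which $|h|_i\le a\|h-\tilde g\|$. Each has the form $h'-t\tilde g$ with $|h'|_i\le a$, and hence $\|t\tilde g\|\le1+a$. Consequently,
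$$
\mathbb E\sup_{y\in S}\langle\Gamma,y\rangle\le a(w-1)+1+a=\sqrt b/4+1 .
$$
By (F2), $\inf_S\|Uy\|\ge\sqrt b/4$ except with probability $e^{-b/32}$. On this event, every $h$ satisfies
$$
\|U(h-\tilde g)\|+w|h|_i\ge\tfrac14\sqrt b\,\|h-\tilde g\|,
$$
since the second term alone suffices when $|h|_i>a\|h-\tilde g\|$. By (3), $\|\hat y-U\tilde g\|\le\sqrt b\,\delta^2$. So the left side at $h=h_i$ is at most $\sqrt b\,V_i$, which proves the first claim.

For the second claim, compare $h_i$ with $h=\Sigma_i^{1/2}g^*$. By (2), $|h|_i=\ell_i$. By (4) and (5), $\|\Sigma_i^{1/2}e\|^2\le\gamma D$, so $\|U\Sigma_i^{1/2}e\|\le2\sqrt{b\gamma D}$ except with probability $e^{-b/2}$. Thus $V_i\le2\delta^2+2\sqrt{\gamma D}+w\ell_i/\sqrt b$. Finally, $2\delta^2\le w\delta/\sqrt b$. ∎

**Lemma 6.** *Let $X$ be isotropic and log-concave, let $0<B\le n$, and let $\|v\|\le4\omega\sqrt B$. Put $\zeta=(\frac1b{U'}^TU'-I)v$. There is an event $\mathcal E$ of probability at least $1-H^{-8}$ on which $\zeta$ is bounded and $\ln\mathbb E_Xe^{-2\langle\zeta,X\rangle}\le B$, and which satisfies $\mathbb E[\zeta\mathbf 1_{\mathcal E}]=0$.*

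*Proof.* Assume $v\ne0$. Let $\hat v=v/\|v\|$, $Y=\|U'\hat v\|^2/b$ and $W=\sqrt b\,(Y-1)$. Then
$$
\zeta=\frac{\|v\|}{\sqrt b}\big(W\hat v+\sqrt Y\,\Gamma_\perp\big),
$$
where $\Gamma_\perp$ is a standard Gaussian vector in $\hat v^\perp$, independent of $Y$.

The variable $W$ is centered, has density at most one, and is uniformly subexponential. Choose $t=C\Lambda$ so that $\mathbb E[|W|\mathbf 1\{|W|>t\}]\le H^{-20}$. Moving one endpoint of $[-t,t]$ toward zero gives an interval $\mathcal I$ with
$$
\mathbb E[W\mathbf 1\{W\in\mathcal I\}]=0,\qquad\mathbb E[|W|\mathbf 1\{W\notin\mathcal I\}]\le2H^{-20}.
$$
Splitting at $|W|=H^{-10}$ shows that $\mathbb P(W\notin\mathcal I)\le4H^{-10}$. Since $b\ge c\Lambda^3$, we have $Y\le2$ when $W\in\mathcal I$.

Let $r=\max\{B,2\}$ and $\mathsf N(h)=\|\langle h,X\rangle\|_{L_r}$. By (F1), $\mathsf N(h)\le Cr\|h\|$. By Jensen's inequality, (F4) and Gaussian concentration, $\mathsf N(\Gamma_\perp)\le C\sqrt{nr}\,\Lambda^2$ except with probability $H^{-10}$. This event is symmetric in $\Gamma_\perp$. Let $\mathcal E$ be its intersection with $\{W\in\mathcal I\}$. Then $\mathbb E[\zeta\mathbf 1_{\mathcal E}]=0$, and on $\mathcal E$,
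$$
\mathsf N(2\zeta)\le C\omega\sqrt{B/b}\,\sqrt{nr}\,\Lambda^2=c'\sqrt{Br},\qquad c'=Cc_2 .
$$
Take $c_2$ small. If $B\le2$, the last part of (F1) gives the claim. If $B>2$, the moment bound in (F1) gives
$$
\mathbb E_Xe^{|2\langle\zeta,X\rangle|}\le\sum_{j\le B}\frac{(c'B)^j}{j!}+\sum_{j>B}\frac{(Cc'j)^j}{j!}\le e^{c'B}+1\le e^B .\qquad∎
$$

### A.1 Proof of Lemma 1

Write $\Sigma=\Sigma_\pi$, $\ell=\ell(\pi)$ and $s=\|\Sigma^{1/2}g\|>0$. By (2) and (F1), $\|\Sigma^{1/2}g^*\|\le\ell$. Together with (4) and (5), this gives
$$
s\le\ell+\sqrt{\gamma D}. \tag{12}
$$
Choose coordinates so that the exact measurement is $y=su_1$, and let $\theta_0=[y]_\tau\Sigma^{-1/2}u$. By (3), $|\hat y-y|\le\tau/4$ and $\|\theta-\theta_0\|\operatorname{diam}K\le\delta$. The latter implies $|\Psi(\pi_\theta)-\Psi(\pi_{\theta_0})|\le\delta$.

By symmetry, $\mathbb E\theta_0=\alpha g$, where $\alpha=\mathbb E(y[y]_\tau)/s^2\in(0,1]$. Let $Q=\mathbb E([y]_\tau^2)$. For small $c_1$, (11), (6) and (F1) give
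$$
\mathbb E\Psi(\pi_\theta)-\Psi(\pi)\le-\alpha(\ell+D)+C_1nQ+2\delta. \tag{13}
$$

We need three lower bounds on $\alpha$. First, $\alpha s^2\ge Q$. Second, Chebyshev's association inequality and $\mathbb E|u_1|\ge1/2$ give
$$
\alpha s=\mathbb E\big(|u_1|\,|[y]_\tau|\big)\ge\mathbb E|u_1|\cdot\mathbb E|[y]_\tau|\ge Q/(2\tau).
$$
Third, $u_1$ has density proportional to $(n-u_1^2)^{(n-3)/2}$. Integration by parts and the association inequality give
$$
\alpha=\mathbb E\Big[\frac{n-u_1^2}{n-1}\,\mathbf 1\{|y|\le\tau\}\Big]\ge\mathbb P(|y|\le\tau)\ge\mathbb P(\chi=0).
$$

If $\ell\ge s/2$, then $\alpha\ell\ge Q/(4\tau)$. Otherwise (12) gives $\alpha D/2\ge Q/(8\gamma)\ge Q/(4\tau)$, because $\gamma=\tau^2/32$. In both cases $\alpha(\ell+D/2)\ge(C_1+1)nQ$ when $c_1$ is small. The right side of (13) is thus at most $-\alpha D/2-nQ+2\delta$.

Finally, $\chi=1$ implies $|y|>\tau/4$, so $nQ\ge p\,\mathbb P(\chi=1)$. This proves (7). ∎

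### A.2 Proof of Lemma 2

The parameters satisfy $\gamma\le\omega^2/512$ and $J^2\gamma\le1/4$.

Call pass $i$ *good* if the conclusion of Lemma 5 holds and the event of Lemma 6 occurs. Lemma 6 is applied conditionally on $U$, with $X$ the isotropic image of $\pi_i$, with $B=B_i$, and with $v=\alpha_i(\Sigma_i^{1/2}g-h_i)$. Its hypothesis follows from Lemma 5 and the choice of $\alpha_i$. Denote the resulting vector by $\zeta_i$.

Let $\mathcal G$ be the event that all executed passes are good. Then $\mathbb P(\mathcal G^c)\le J^2(Ce^{-cb}+H^{-8})\le H^{-6}$.

*A pathwise inequality.* Pass $i$ adds $\alpha_ig+\Sigma_i^{-1/2}\zeta_i$ to $\theta$, up to an error of norm at most $\alpha_i\delta/\operatorname{diam}K$. Define, with the sum over executed passes,
$$
M_j=\sum_{i\le j}\langle\Sigma_i^{-1/2}\zeta_i,\,z_q-z_i\rangle\,\mathbf 1\{\text{passes }1,\dots,i\text{ are good}\}.
$$
By Lemma 6, its increments are conditionally centered.

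Suppose the first $j$ passes are executed and good. Write $\mathrm{KL}_i=\mathrm{KL}(\pi_{i+1}\|\pi_i)$ and $A_j=\sum_{i\le j}\alpha_i\le1$. The Donsker–Varadhan inequality and Lemma 6 give
$$
\langle\Sigma_i^{-1/2}\zeta_i,\,z_i-z_{i+1}\rangle\le\tfrac12\mathrm{KL}_i+\tfrac12B_i .
$$
Since $z_1=z_\pi$, (6) gives
$$
\langle g,z_q-z_{i+1}\rangle\le\delta-\ell_{i+1}-D+\langle e,z_1-z_{i+1}\rangle .
$$
Let $x_i$ be the $x$-part of $z_i$. By Young's inequality, (4) and (5),
$$
\begin{aligned}
\sum_{i\le j}\alpha_i\langle e,z_1-z_{i+1}\rangle&\le A_j\|e\|\sum_{i\le j}\|x_i-x_{i+1}\|\\
&\le\frac{J^2A_j^2\|e\|^2}\lambda+\frac\lambda4\sum_{i\le j}\|x_i-x_{i+1}\|^2\le\frac{A_jD}4+\frac12\sum_{i\le j}\mathrm{KL}_i .
\end{aligned}
$$
Put $s_i=\ell_i+D/4+\delta$ and $S_j=\sum_{i\le j}(\alpha_is_{i+1}-B_i/2)$. Summing the second identity in (11) over the passes and inserting these bounds, we obtain
$$
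0\le\Psi(\pi_{j+1})\le\Psi(\pi)+M_j-\tfrac12A_jD-S_j+3\delta. \tag{14}
$$

*Bounding $S_j$.* Call a pass *full* if $\alpha_iV_i=\omega\sqrt{B_i}$. All executed passes except possibly the last are full, and if $\chi=1$ all $J^2$ passes are full. By Lemma 5, a good full pass satisfies
$$
\alpha_iws_i/\sqrt b\ge\tfrac12\omega\sqrt{B_i}\qquad\text{or}\qquad2\alpha_i\sqrt{\gamma D}\ge\tfrac12\omega\sqrt{B_i}.
$$
In the first case, $\alpha_is_i\ge8\sqrt{pB_i}\ge8B_i$. In the second, $\alpha_is_i\ge\alpha_i^2D/4\ge\omega^2B_i/(64\gamma)\ge8B_i$.

The passes form blocks of length $J$ with a common value $B_i=B$, which doubles from each block to the next. By (6), $s_i\in[H^{-2},H^4]$. For a block of good full passes, the AM–GM inequality therefore gives
$$
\sum_i\alpha_is_{i+1}\ge8B\sum_i\frac{s_{i+1}}{s_i}\ge8BJ\,H^{-6/J}\ge4BJ .
$$
If the first $j$ passes contain no such block, then $j\le J$ and $S_j\ge-JB_1/2\ge-\delta$. Otherwise, let $B$ be the value for the last such block. At most one further block has begun, so $\sum_{i\le j}B_i/2\le2BJ$ and $S_j\ge2BJ$. Hence $S_j\ge-\delta$ in all cases, and $S_{J^2}\ge p$ on $\mathcal G\cap\{\chi=1\}$.

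*Taking expectations.* Let $M$ be the final value of $M_j$. Applying (14) to each initial run of good passes shows that $M_j\ge-\Psi(\pi)-4\delta$ for all $j$. A sum of conditionally centered increments that is bounded below is a supermartingale, so $\mathbb EM\le0$.

When $\chi=0$, the weights $\alpha_i$ sum to one. Therefore, both on $\mathcal G$ and on its complement,
$$
\Psi(\pi_\theta)\mathbf 1_{\mathcal G}\le\Psi(\pi)+M+4\delta-\Big(\frac D2(1-\chi)+p\chi\Big)\mathbf 1_{\mathcal G}.
$$
Taking expectations and using $(D/2+p)\,\mathbb P(\mathcal G^c)\le\delta$ proves (7). ∎

### A.3 Proof of Lemma 3

Take $d^8$ independent standard Gaussian vectors. Property (a) holds with probability $1-o(1)$ by concentration. Half-spaces have VC dimension $d+1$, so their expected uniform discrepancy is $O(\sqrt{d/d^8})$ [27, Chapter 8]. Thus (b) also holds with probability $1-o(1)$.

Now draw $2s$ indices independently and uniformly. With probability $1-o(1)$ they are distinct and the corresponding Gaussian matrix $A$ has all singular values in $[\sqrt d/2,2\sqrt d]$. In that case $x^*=hA^T(AA^T)^{-1}\mathbf 1$ satisfies $Ax^*=h\mathbf 1$ and $\|x^*\|\le2h\sqrt{2s/d}=1$.

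Every unselected vector $a$ is independent of $x^*$, so $\mathbb P(\langle a,x^*\rangle>h)\le e^{-h^2/2}\le d^{-12}$. A union bound gives $x^*\in\mathcal X$ with probability $1-o(1)$, jointly over the vectors and the indices. By Markov's inequality, some realization of the vectors satisfies (a), (b) and (c). ∎

### A.4 Proof of Lemma 4

We may assume that the player is deterministic. Let $\mathcal T$ be the transcript of all answers. If $T_0=0$, only (ii) is possible, and its probability is $o(1)$ by Lemma 3(b) and Hoeffding's inequality. So assume $T_0\ge1$. Then $\alpha=N_0/s$ and $\alpha\sqrt{T_0}\le10^{-4}$.

*Each normal stays hidden.* Fix $j$, and condition on $a_{j'}$ and on all variables $\iota_{j'},r_{j'}$ for $j'\ne j$. Let $P_a$ be the law of $\mathcal T$ when $a_j=a$, and let $P_0$ be its law when $a_j=0$. Let $P'_a$ be its law when each term $r_j\langle u,a\rangle$ is clipped to $[-m^{-1/2},m^{-1/2}]$.

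Consider one round under $P'_a$, given the earlier answers. With probability $1-\alpha$, its answers have the same law as under $P_0$. Otherwise, given $r_j$, each of the $m$ Gaussian answers is shifted by a predictable amount of size at most $m^{-1/2}$. The likelihood ratio of such a shift has second moment at most $e$ under $P_0$. By convexity, the round has $\chi^2$-divergence at most $\alpha^2(e-1)\le2\alpha^2$ from its law under $P_0$.

The chain rule for relative entropy and Pinsker's inequality now give
$$
\mathrm{TV}(P'_a,P_0)\le\alpha\sqrt{T_0}\le10^{-4}.
$$
Clipping has no effect if $r_j\in[0,2\rho]$ in every round and $|\langle u,a\rangle|\le\rho/\sigma$ for every query. The first condition fails with probability $o(1)$. Let $E_a$ be the event that the second fails. Coupling the two processes until clipping occurs gives
$$
\mathrm{TV}(P_a,P'_a)\le P'_a(E_a)+o(1)\le P_0(E_a)+10^{-4}+o(1).
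$$
Under $P_0$ the queries do not depend on $a$. So Lemma 3(b) gives
$$
\mathbb E_{a\sim\nu}P_0(E_a)\le T_0m\,(2d^{-8}+2d^{-3})=o(1).
$$
Thus $\mathbb E_a\mathrm{TV}(P_a,P_0)\le3\cdot10^{-4}$. The joint law of $a_j$ and $(a_1,\dots,a_{j-1},\mathcal T)$ is therefore within $3\cdot10^{-4}$ of a product law with first factor $\nu$. It is then within twice that distance of the product of its own marginals, which means that
$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(a_j\mid a_1,\dots,a_{j-1},\mathcal T),\,\nu\big)\le6\cdot10^{-4}. \tag{15}
$$

*Listed vectors correlate with many normals.* For $j=1,\dots,s$ in turn, use fresh randomness to couple $a_j$ maximally with a vector $a'_j\sim\nu$, conditionally on $(a_1,\dots,a_{j-1},\mathcal T)$. The vectors $a'_j$ are independent of each other and of $\mathcal T$. By (15) and Markov's inequality, $a_j\ne a'_j$ for at most $s/10$ indices, except with probability $0.006$.

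By Lemma 3(b), every unit vector $v$ satisfies
$$
\nu(|\langle a,v\rangle|\ge1/2)\ge0.6,\qquad\nu(\langle a,v\rangle\ge2)\le0.03 .
$$
The lists and $\hat v$ are functions of $\mathcal T$. By Hoeffding's inequality, every listed $v$ has $|\langle a'_j,v\rangle|\ge1/2$ for at least $s/2$ indices, and $\langle a'_j,\hat v\rangle\ge2$ for at most $s/5$ indices. The exceptional probability is at most $(T_0d^m+1)e^{-s/50}$, which is $o(1)$ because $s\ge N_0\ge m\ln^2d$.

Call $v$ *spread* if $|\langle a_j,v\rangle|\ge1/2$ for at least $0.4s$ indices. We have shown that, except with probability $0.006+o(1)$, all listed vectors are spread and (ii) fails.

*Spread vectors rarely win.* Condition on $a_1,\dots,a_s$ and on the earlier rounds. The current list is a function of the current answer vector $o\in\mathbb R^m$. Except with probability $d^{-6}$, this vector lies in $[-d^2,d^2]^m$.

For a fixed spread vector $v$, the count in (i) is binomial with mean at least $0.4N_0$. It falls below $N_0/8$ with probability at most $e^{-N_0/20}$. Given the current variables $\iota_j,r_j$, the vector $o$ has density at most one, because of the Gaussian noise. Integrating over $o$, the probability that a listed spread vector wins in this round is at most
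$$
d^{-6}+(2d^2)^m\,d^m\,e^{-N_0/20}\le2d^{-6}.
$$
There are at most $d^2$ rounds, so the total winning probability is at most $0.006+o(1)\le0.01$. ∎
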